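\documentclass[english]{amsart}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\diff}{\mathop{}\mathopen{}\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lnu}{\underline{\nu}}
\newcommand{\unu}{\overline{\nu}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title[Stability of Networks with Pair-Based STDP]{On the Stability of Networks of Excitatory Poisson Neurons with Pair-Based Hebbian STDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study finite networks of excitatory linear Poisson neurons, with positive spontaneous rates, under additive Hebbian spike-timing dependent plasticity (STDP) with an exponential window.
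Weights are kept non-negative but have no upper bound, and the learning rate is fixed.
A rule is called stable if, for each maximal in-degree and range of spontaneous rates, some learning rate gives stationary mean firing rates that are bounded uniformly over all networks.
Twelve of the sixteen pairing schemes in the formulation of Robert and Vignoud, including the all-to-all and nearest neighbor symmetric schemes, are shown to be unstable for all amplitudes and time constants.
The other four, in which only consecutive spikes potentiate, are stable whenever peak depression exceeds peak potentiation.
For the reduced nearest neighbor scheme this condition is also necessary, whatever the area of the window.
When it holds and the learning rate is at most an explicit constant over the maximal in-degree, this scheme makes every network ergodic, recurrent or not, and the mean total weight received by a neuron is bounded independently of the graph.
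\end{abstract}

\maketitle

\section{Introduction}

Learning in the brain is commonly attributed to activity-dependent changes of synaptic weights.
With \emph{Hebbian} spike-timing dependent plasticity (STDP), a synapse is strengthened when a presynaptic spike comes shortly before a postsynaptic one, and weakened when the order is reversed~\cite{BiPoo}.

In an excitatory network this is a positive feedback: a strong synapse produces the very pairings that strengthen it, and loops amplify the resulting activity.
Models therefore usually contain a separate stabilizing device, such as a maximal weight~\cite{Song}, weight-dependent updates~\cite{vanRossum} or a fast homeostatic process~\cite{Zenke}.
A basic question is whether spike timing can keep a network stable without any of them.

The classical answer is expressed through the area of the STDP window.
For one neuron with many inputs, a negative area can stabilize the output rate, whereas a positive area calls for non-Hebbian terms~\cite{Kempter}.
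Recurrent networks are treated in~\cite{BurkittRec}.
These analyses concern averaged equations, and count all pairs of spikes.

Other \emph{pairing schemes} count only some of the pairs~\cite{Morrison}.
Their mean drifts are computed in~\cite{Izhikevich,Burkitt}, and these formulas already show that, at high rates, the peaks of the window can matter more than its area.
For a single neuron, stabilizing effects of nearest neighbor pairings are reported in~\cite{Babadi}, for a shifted window, and in the simulations of~\cite{Sboev}.

Our starting point is the work of Robert and Vignoud~\cite{RV}, who encode a pairing scheme by a matrix $\mathbf{K}\in\{0,1\}^{2\times2}$.
They compare three schemes at a single synapse, in the slow-fast limit justified in~\cite{RVavg}.
At an excitatory synapse, they find a positive stable weight for Hebbian parameters only with the nearest neighbor symmetric reduced scheme.
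This observation is numerical, and they leave plastic networks as an open direction.

The long-time results that we know for stochastic networks with STDP assume bounded firing rates.
Ergodicity is proved in~\cite{Borovkov} when, in addition, the weights take finitely many values.
Recurrence and transience criteria are given in~\cite{Helson} for unbounded weights, in the limit of slow plasticity.
The mean-field study~\cite{HTV} mentions, as a goal for future work, the prevention of weight divergence without soft or hard bounds.

In this paper neither rates nor weights are bounded a priori, and the graph is arbitrary.
For excitatory linear Poisson neurons with positive spontaneous rates and an exponential window, we determine which of the sixteen schemes can keep stationary mean rates bounded uniformly in the size of the network, at a fixed maximal in-degree and a fixed learning rate.
\begin{itemize}
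\item This is possible exactly for the four schemes in which potentiation involves only consecutive spikes.
\item For the reduced scheme, it holds if and only if the peak of depression is larger than the peak of potentiation. The area of the window can have either sign.
\end{itemize}
The stable weight observed in~\cite{RV} thus reflects a mechanism that works in every network.

\section{Theoretical analysis}

\subsection{Networks of spiking neurons}

A \emph{network} is a finite directed graph without self-loops, with a spontaneous rate $\nu_i>0$ at each of its $N$ vertices.
We write $j\to i$ for a synapse from $j$ to $i$.
For $d\ge1$ and $0<\lnu\le\unu$, let $\cG(d,\lnu,\unu)$ be the class of networks, of any size, with in-degrees at most $d$ and all $\nu_i$ in $[\lnu,\unu]$.

Neuron $i$ has a membrane potential $X_i\ge0$ and fires at rate
\[
\Lambda_i=\nu_i+X_i.
\]
More precisely, let $(\cP_i)$ be independent Poisson processes with unit intensity on $\R_+^2$.
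The spike train $\cN_i$ consists of the times $t$ such that $\cP_i$ has a point in $\{t\}\times[0,\Lambda_i(t-)]$.
The activation function $\nu+\beta x$ of~\cite{RV} reduces to this one when potentials, weights and learning rate are multiplied by $\beta$.

\subsection{Pairing schemes}

The STDP window is
\[
\Phi(s)=ae^{-\gamma_1s}\ \text{ for } s>0,\qquad \Phi(s)=-be^{\gamma_2s}\ \text{ for } s<0,
\]
where $s=t_{\rm post}-t_{\rm pre}$ and $a,b,\gamma_1,\gamma_2>0$.
In the notation of~\cite{RV}, $a=B_1$ and $b=-B_2$.
Each synapse $j\to i$ carries a weight $W_{ij}$, a presynaptic trace $Z^1_{ij}$ and a postsynaptic trace $Z^2_{ij}$.
For a learning rate $\eps>0$,
\begin{equation}\label{eq:system}
\begin{cases}
\diff X_i=-X_i\diff t+\sum_{j\to i}W_{ij}\,\cN_j(\diff t),\\[1mm]
\diff Z^1_{ij}=-\gamma_1Z^1_{ij}\diff t+(1-K_{11}Z^1_{ij})\,\cN_j(\diff t)-K_{12}Z^1_{ij}\,\cN_i(\diff t),\\[1mm]
\diff Z^2_{ij}=-\gamma_2Z^2_{ij}\diff t+(1-K_{22}Z^2_{ij})\,\cN_i(\diff t)-K_{21}Z^2_{ij}\,\cN_j(\diff t),\\[1mm]
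\diff W_{ij}=\eps aZ^1_{ij}\,\cN_i(\diff t)-\min(W_{ij},\eps bZ^2_{ij})\,\cN_j(\diff t),
\end{cases}
\end{equation}
with all coefficients evaluated at $t-$.
In the state space all coordinates are non-negative, and $Z^l_{ij}\le1$ if $K_{ll}=1$.
The minimum in the last line keeps synapses excitatory.
A null weight may grow again, whereas the simulations of~\cite{RV} are stopped when it reaches $0$.

The all-to-all (PA), nearest neighbor symmetric (PNS) and nearest neighbor symmetric reduced (PNR) schemes of~\cite{RV}, and the presynaptic-centered scheme (PC) of~\cite{Izhikevich,Morrison}, are
\[
\mathbf{K}^{\rm PA}=\begin{pmatrix}0&0\\0&0\end{pmatrix},\ \
\mathbf{K}^{\rm PNS}=\begin{pmatrix}1&0\\0&1\end{pmatrix},\ \
\mathbf{K}^{\rm PNR}=\begin{pmatrix}1&1\\1&1\end{pmatrix},\ \
\mathbf{K}^{\rm PC}=\begin{pmatrix}0&1\\0&1\end{pmatrix}.
\]
The condition $K_{11}=K_{12}=1$ means that a pre-post pair potentiates only when neither neuron fires between its two spikes.

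Two networks will serve as examples.
The \emph{chain} is $0\to1\to\cdots\to n$, with a common spontaneous rate $\nu$.
The \emph{single synapse} is $0\to1$, with $\nu_0=\lambda$, $\nu_1=\nu$ and $X_0=0$, and we drop the indices of its other variables.
The relation $X_0=0$ holds under any invariant distribution.
Neither network can explode, since $X_k$ jumps only at the spikes of neuron $k-1$.

\subsection{Stability of a plasticity rule}

\begin{definition}\label{def:stable}
The rule $(\mathbf{K},a,b,\gamma_1,\gamma_2)$ is \emph{stable} if, for all $d$, $\lnu$ and $\unu$, there exist $\eps>0$ and $C<\infty$ with the following property.
On every network of $\cG(d,\lnu,\unu)$, the process~\eqref{eq:system} is non-explosive and has an invariant distribution $\Pi$ such that $\E_\Pi[X_i]\le C$ for all $i$.
\end{definition}

The choice of quantifier for $\eps$ is immaterial below.
Our positive results hold for all small $\eps$, with $C$ independent of $\eps$, and our negative results hold for all $\eps>0$.

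\section{Results}

\subsection{The pairing scheme decides stability}

\begin{theorem}[Classification]\label{th:main}
Let $a,b,\gamma_1,\gamma_2>0$.
\begin{enumerate}
\item[(a)] If $K_{11}K_{12}=0$, the rule is not stable.
\item[(b)] If $K_{11}=K_{12}=1$ and $a<b$, the rule is stable.
\item[(c)] If $K_{11}=K_{12}=K_{22}=1$, and in particular for PNR, the rule is stable if and only if $a<b$.
\end{enumerate}
\end{theorem}

This follows directly from Theorems~\ref{th:stable} and~\ref{th:unstable} below, and is summarized in Table~\ref{table}.
All proofs are in Appendix~\ref{app:proofs}.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Schemes & Number & $a<b$ & $a\ge b$\\
\midrule
$K_{11}=0$ (includes PA, PC) & 8 & unstable & unstable\\
$K_{11}=1$, $K_{12}=0$ (includes PNS) & 4 & unstable & unstable\\
$K_{11}=K_{12}=K_{22}=1$ (includes PNR) & 2 & stable & unstable\\
$K_{11}=K_{12}=1$, $K_{22}=0$ & 2 & stable & not determined\\
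\bottomrule
\end{tabular}
\medskip
\caption{The sixteen pairing schemes, in the sense of Definition~\ref{def:stable}}
\label{table}
\end{table}

\subsection{Consecutive pairings normalize the synaptic weights}

\begin{theorem}[Stability]\label{th:stable}
Assume that $K_{11}=K_{12}=1$ and $a<b$.
There is a constant $C$, depending only on $a,b,\gamma_2,\lnu,\unu$, such that the following holds for every $d$, every network of $\cG(d,\lnu,\unu)$ and every initial state.
\begin{enumerate}
\item[(a)] For every $\eps>0$ the process is non-explosive and, for all $i$,
\[
\limsup_{T\to\infty}\frac1T\int_0^T\sum_{j\to i}\E[W_{ij}(t)]\diff t\le C(1+\eps d).
\]
\item[(b)] If $\eps bd\le1/2$, there is an invariant distribution $\Pi$ such that, for all $i$,
\[
\sum_{j\to i}\E_\Pi[W_{ij}]\le C\qquad\text{and}\qquad\E_\Pi[X_i]\le Cd.
\]
\item[(c)] If $\eps bd\le1/2$ and the scheme is PNR, then $\Pi$ is the unique invariant distribution, and the process converges in distribution to $\Pi$.
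\end{enumerate}
\end{theorem}

The initial weights can be arbitrarily far in the supercritical range of the underlying Hawkes process.
Such bounds would be of little interest if all synapses simply vanished.
The next result gives a range of parameters where they do not.

\begin{proposition}[Sustained activity]\label{prop:lower}
Under the assumptions of Theorem~\ref{th:stable}(c), every synapse $j\to i$ satisfies
\begin{equation}\label{eq:lower}
\E_\Pi[X_i+X_j]\ge\frac{\nu_i\nu_j}{b}\left(\frac{a}{\gamma_1+\nu_i+\nu_j}-\frac{b}{\gamma_2+\nu_i+\nu_j}\right).
\end{equation}
The right-hand side does not depend on $\eps$, and it is positive if and only if $\nu_i+\nu_j<(a\gamma_2-b\gamma_1)/(b-a)$.
\end{proposition}

\medskip\noindent{\bf Discussion}.
With PNR, potentiations and depressions alternate.
When the postsynaptic neuron fires fast, each depression is close to its peak value $\eps b$, while no potentiation exceeds $\eps a$.
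A synapse can therefore gain weight durably only during the silences of its postsynaptic neuron, and a large total weight makes these silences rare.

The condition $a<b$ is compatible with a positive area $a/\gamma_1-b/\gamma_2$.
Take such a window, and one neuron with $d$ independent Poisson inputs of rate $\lambda$, the rates being small enough for the bound in~\eqref{eq:lower} to be positive.
Its potential satisfies $\E_\Pi[X]=\lambda\sum_j\E_\Pi[W_j]$.
By symmetry and uniqueness of $\Pi$,
\[
\frac cd\le\E_\Pi[W_j]\le\frac Cd\qquad\text{for all } d\ge1\text{ and }\eps\le\frac1{2bd},
\]
with $c>0$ and $C$ independent of $d$ and $\eps$.
The order $1/d$ of the mean weights, an assumption of mean-field models, is here produced by the plasticity rule.

\subsection{Three mechanisms of divergence}

\begin{theorem}[Instability]\label{th:unstable}
Let $a,b,\gamma_1,\gamma_2,\nu$ and $\eps$ be positive.
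\begin{enumerate}
\item[(a)] If $K_{11}=0$ then, for all large enough $n$, any invariant distribution $\Pi$ of the chain satisfies $\max_k\E_\Pi[X_k]\ge1.04^{\,n}$.
\item[(b)] If $K_{12}=0$ and $b\lambda(1+\gamma_1+\lambda)<a\gamma_2$, the single synapse has no invariant distribution with $\E_\Pi[X]<\infty$.
\item[(c)] If $K_{11}=K_{12}=K_{22}=1$, $a\ge b$ and $\lambda<1$, the weight of the single synapse tends to infinity with positive probability, from any initial state. There is no invariant distribution.
\end{enumerate}
\end{theorem}

\medskip\noindent{\bf Discussion}.
Case~(b) is a counterpart, at fixed $\eps$, of the divergence found in~\cite{RV} for PA and PNS.
One presynaptic spike is credited with all the postsynaptic spikes that it triggers.
In case~(c) the pairings alternate, but depression is too weak.

Case~(a) is of another nature.
While a synapse is at zero it cannot be depressed, but its presynaptic trace records a whole burst.
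One spontaneous postsynaptic spike converts this trace into weight, and the burst is passed on with a superlinear gain.
Such cascades are very rare, yet they dominate the mean on a long chain.
This happens for PA even when the area is negative, in which case the averaged drift of every synapse at null weights, $\nu^2(a/\gamma_1-b/\gamma_2)$, is negative.
For the four schemes with $K_{11}=0$ and $K_{12}=1$, the instability that we prove is only this lack of uniformity in the size, and the chains involved may be very long.

\subsection{Fixed points of the slow-fast limit}

The bound on rates in Theorem~\ref{th:stable} grows with $d$.
This dependence disappears at the fixed points of the averaged dynamics.

Freeze the weights at a non-negative matrix $w$, carried by the synapses, with spectral radius less than $1$.
The spike trains form a linear Hawkes process.
It has a stationary version, with finite mean rates $r=(I-w)^{-1}\nu$, see~\cite{BM}.
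As in~\cite{RV}, the averaged drift is the stationary expectation
\[
f_{ij}(w)=\E_w\left[a\Lambda_iZ^1_{ij}-b\Lambda_jZ^2_{ij}\right].
\]
We call such a matrix $w$ a \emph{fixed point} if $f_{ij}(w)\le0$ at every synapse, with equality when $w_{ij}>0$.

\begin{theorem}[Distance to criticality]\label{th:fixed}
For PNR with $a<b$, there is a constant $C$, depending only on $a,b,\gamma_2,\lnu,\unu$, with the following property.
On any network with spontaneous rates in $[\lnu,\unu]$, any fixed point $w$ has rates $r_i\le C$ and spectral radius at most $1-\lnu/C$.
\end{theorem}

\section{Conclusion}

In networks of excitatory linear Poisson neurons with spontaneous activity, additive Hebbian STDP can provide its own homeostasis.
In the sense of Definition~\ref{def:stable}, it can do so exactly when potentiation is restricted to consecutive spikes.
For the reduced scheme the criterion is a comparison of the two peaks of the window.
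For the twelve schemes without this restriction, no amount of depression is enough.

Several questions remain.
We have not determined the behavior for $a\ge b$ of the two schemes in the last line of Table~\ref{table}.
We do not know whether the factor $d$ in the bound on stationary rates can be removed, as it is at fixed points.
Our constants also deteriorate quickly as $\lnu$ goes to $0$.
Finally, inhibition and transmission delays are not covered.

\appendix

\section{Markovian tools}

For a function $F$ of the state, $\cL F$ denotes its right derivative along the flow between spikes, plus the sum over $k$ of $\Lambda_k$ times its increment at a spike of neuron $k$.
The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{lemma}[Prescribed spikes]\label{lem:force}
Fix an initial state, disjoint intervals $I_1,\dots,I_q$ of $[0,T]$ and neurons $k_1,\dots,k_q$.
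Consider the pattern in which $k_l$ fires once in $I_l$ for each $l$, and there is no other spike in $[0,T]$.
If all firing rates stay below $B$ as long as this pattern is followed, its probability is at least $e^{-NBT}\prod_l(\nu_{k_l}|I_l|)$.
\end{lemma}

\begin{proof}
This is the probability that $\cP_{k_l}$ has one point in $I_l\times[0,\nu_{k_l}]$ for each $l$, and that the $\cP_i$ have no other point in $[0,T]\times[0,B]$.
This event forces the pattern.
\end{proof}

\begin{lemma}[Stationary moments]\label{lem:moments}
For any invariant distribution $\Pi$ and any synapse $j\to i$,
\[
\nu_j\E_\Pi[W_{ij}]\le\E_\Pi[X_i],\qquad\gamma_1\E_\Pi[Z^1_{ij}]\le\E_\Pi[\Lambda_j],\qquad\gamma_2\E_\Pi[Z^2_{ij}]\le\E_\Pi[\Lambda_i].
\]
\end{lemma}

\begin{proof}
For the first inequality, take expectations in $X_i(t)\ge\int_0^te^{s-t}W_{ij}(s-)\cN_j(\diff s)$ and let $t\to\infty$.
For the second, take expectations in
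\[
\min(Z^1_{ij}(t),M)\le\min\left(e^{-\gamma_1t}Z^1_{ij}(0),M\right)+\int_0^te^{\gamma_1(s-t)}\cN_j(\diff s),
\]
and let $t$, then $M$, go to infinity.
The third is proved in the same way.
\end{proof}

\section{Proofs}\label{app:proofs}

In Sections~\ref{app:effective} to~\ref{app:fixed} we assume that $K_{11}=K_{12}=1$ and $a<b$, and $C$ depends only on $a,b,\gamma_2,\lnu,\unu$.

\subsection{An effective weight without upward jumps}\label{app:effective}

We add two families of variables to the state, both initially $0$.
Let $Y_i(t)=e^{-\gamma_2(t-s)}$ if $s$ is the last spike of $i$ in $(0,t]$, and $Y_i(t)=0$ if there is none.
Let $\sigma_{ij}$ be set to $1$ at each spike of $i$, and to $0$ at each spike of $j$.
Since $K_{11}=K_{12}=1$, at all times
\begin{equation}\label{eq:traces}
Z^1_{ij}\le1-\sigma_{ij}\qquad\text{and}\qquad Z^2_{ij}\ge\sigma_{ij}Y_i.
\end{equation}
Put
\[
\delta=\frac{b-a}3,\qquad\kappa=\frac{b^2\gamma_2}\delta,\qquad g(y)=\min(a+\delta,\,by-\delta),
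\]
and define the \emph{effective weight}
\[
u_{ij}=\left(W_{ij}-\eps\sigma_{ij}g(Y_i)\right)^+ .
\]
It anticipates a part of the next depression.
As $-\delta\le g\le b$ on $[0,1]$,
\begin{equation}\label{eq:uW}
W_{ij}-\eps b\sigma_{ij}\le u_{ij}\le W_{ij}+\eps\delta.
\end{equation}

\begin{lemma}\label{lem:u}
Between spikes, the right derivative of $u_{ij}$ is at most $\eps\kappa(1-Y_i)$.
No spike increases $u_{ij}$.
A spike that changes $\sigma_{ij}$ brings $u_{ij}$ to at most $(u_{ij}-\eps\delta)^+$, and such spikes occur at rate at least $\min(\Lambda_i,\Lambda_j)$.
\end{lemma}

\begin{proof}
We drop the indices.
The function $g$ has slope $b$ on $[0,1-\delta/b]$ and is equal to $a+\delta$ on $[1-\delta/b,1]$.
Between spikes the derivative of $u$ is thus $0$ if $1-Y<\delta/b$, and at most $\eps b\gamma_2\le\eps\kappa(1-Y)$ otherwise.

There are four kinds of jumps. We use~\eqref{eq:traces}, and $u'$ is the new value.
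\begin{itemize}
\item Spike of $j$, $\sigma=1$. Since $bY\ge g(Y)+\delta$, we have $u'\le(W-\eps bY)^+\le(u-\eps\delta)^+$.
\item Spike of $j$, $\sigma=0$. Then $u'\le W=u$.
\item Spike of $i$, $\sigma=0$. Then $u'\le(W+\eps a-\eps g(1))^+=(u-\eps\delta)^+$.
\item Spike of $i$, $\sigma=1$. The weight is unchanged and $g(1)\ge g(Y)$, so $u'\le u$.
\end{itemize}
Finally, $\sigma$ changes at rate $\sigma\Lambda_j+(1-\sigma)\Lambda_i$.
\end{proof}

Lemma~\ref{lem:u} and~\eqref{eq:uW} give the deterministic bound $W_{ij}(t)\le W_{ij}(0)+\eps(b+\kappa t)$, up to a possible explosion time.
On a bounded time interval, $\cL\sum_i\Lambda_i$ is therefore at most a constant times $\sum_i\Lambda_i$.
By localization and Gronwall's inequality, the process does not explode and the $\E[X_i(t)]$ are locally bounded.
This also justifies the uses of Dynkin's formula in the next two sections.

\subsection{The total weight: proof of Theorem~\ref{th:stable}(a)}

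Define
\[
S_i=\sum_{j\to i}u_{ij},\qquad D_i=\sum_{j\to i}u_{ij}\min(\Lambda_i,\Lambda_j),\qquad Q_i=\sum_{j\to i}\left(\frac{u_{ij}^2}\eps+\delta u_{ij}\right),
\]
and note that $D_i\ge\lnu S_i$.
Replacing $u$ by $(u-\eps\delta)^+$ decreases $u^2/\eps+\delta u$ by at least $\delta u$.
This comes from the first term if $u\ge\eps\delta$, and from the second otherwise.
Lemma~\ref{lem:u} thus gives
\begin{equation}\label{eq:Q}
\cL Q_i\le-\delta D_i+2\kappa(1-Y_i)S_i+\eps\delta\kappa d.
\end{equation}

We cancel the middle term with a corrector, as in the perturbed Lyapunov function method~\cite{Kushner}.
Let
\[
R_0=\frac{8\kappa\gamma_2}{\delta\lnu},\qquad R_1=2R_0\exp\left(\frac{8\kappa}{\delta\lnu^2}\right),\qquad\psi(x)=\log^+\frac{R_1}{R_0+x},
\]
and
\[
F_i=\frac{\delta\lnu}4\left(\frac{1-Y_i}{\gamma_2}+\psi(X_i)\right),\qquad\text{so that } 0\le F_i\le C.
\]

\begin{lemma}\label{lem:F}
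We always have $\cL F_i\le\delta\lnu/2$.
If $\sum_{j\to i}W_{ij}\ge R_1$, then
\[
\cL F_i\le\delta\lnu/2-2\kappa(1-Y_i).
\]
\end{lemma}

\begin{proof}
First,
\begin{equation}\label{eq:Y}
\cL(1-Y_i)=\gamma_2Y_i-\Lambda_i(1-Y_i).
\end{equation}
Next, $\psi$ is convex and non-increasing, with $-x\psi'(x)\le1$.
The map $w\mapsto\psi(x)-\psi(x+w)$ is non-negative, concave and null at $0$, hence subadditive.
Therefore
\[
\cL\psi(X_i)\le1-\lnu\Big(\psi(X_i)-\psi\Big(X_i+\sum_{j\to i}W_{ij}\Big)\Big).
\]
These two relations give the first claim.

Assume that $\sum_jW_{ij}\ge R_1$.
If $X_i\ge R_0$, the negative term of~\eqref{eq:Y} contributes at most $-\delta\lnu R_0(1-Y_i)/(4\gamma_2)=-2\kappa(1-Y_i)$ to $\cL F_i$.
If $X_i<R_0$, the negative term of $\cL\psi(X_i)$ contributes at most $-(\delta\lnu^2/4)\log(R_1/(2R_0))=-2\kappa$.
\end{proof}

Since $S_i$ has no upward jumps and $F_i\ge0$, we have $\cL(S_iF_i)\le S_i\cL F_i+C\eps d$.
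Set $H_i=Q_i+S_iF_i\ge0$.
If $\sum_jW_{ij}\ge R_1$, the middle term of~\eqref{eq:Q} is cancelled by Lemma~\ref{lem:F}.
Otherwise it is at most $2\kappa(R_1+\eps\delta d)$, by~\eqref{eq:uW}.
In both cases, using $\lnu S_i\le D_i$,
\[
\cL H_i\le-\frac\delta2D_i+C(1+\eps d).
\]
Dynkin's formula gives
\begin{equation}\label{eq:D}
\limsup_{T\to\infty}\frac1T\int_0^T\E[D_i(t)]\diff t\le C(1+\eps d).
\end{equation}
As $\sum_jW_{ij}\le D_i/\lnu+\eps bd$, Theorem~\ref{th:stable}(a) follows.\qed

\subsection{The firing rates: proof of Theorem~\ref{th:stable}(b)}

Assume that $\eps bd\le1/2$.
Relation~\eqref{eq:D} controls the input that $i$ receives from neurons which are not much faster than itself.
We construct a function that the other inputs cannot increase. Let
\[
A_i=X_i+\eps b\sum_{j\to i}\sigma_{ij}-\frac1{4d}\sum_{j\to i}X_j,\qquad G_i=\max(A_i,S_i)\ge0.
\]
The jumps of the $X_j$, $j\to i$, can only decrease $A_i$, and $S_i$ has no upward jumps.
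Three contributions to $\cL G_i$ remain.
\begin{itemize}
\item Between spikes, the derivative of $A_i$ is at most $-A_i+1/2$, and that of $S_i$ is at most $\eps\kappa d\le C$. Hence that of $G_i$ is at most $-G_i+S_i+C$.
\item A spike of $i$ increases $G_i$ by at most $\eps bd\le1/2$.
\item A spike of $j\to i$ increases $A_i$ by at most $W_{ij}-\eps b\sigma_{ij}\le u_{ij}$, so it increases $G_i$ by at most $u_{ij}$. It can increase $G_i$ only if $A_i+u_{ij}>S_i$, which implies $A_i>0$ and so $X_j<4d(X_i+1/2)$. In that case
\[
\Lambda_j\le\left(4d+\frac{\unu+2d}{\lnu}\right)\min(\Lambda_i,\Lambda_j).
\]
\end{itemize}
We obtain $\cL G_i\le-G_i+S_i+C+\Lambda_i/2+Cd\,D_i$.
Since $G_i\ge A_i$ and $S_i\le D_i/\lnu$,
\[
\cL G_i\le-\frac12X_i+\frac1{4d}\sum_{j\to i}X_j+Cd\,(1+D_i).
\]
Let $m(T)=\max_i\int_0^T\E[X_i(t)]\diff t$, which is finite.
Dynkin's formula, at an index that achieves this maximum, gives
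\[
\frac14m(T)\le\max_iG_i(0)+Cd\left(T+\max_i\int_0^T\E[D_i(t)]\diff t\right).
\]
By~\eqref{eq:D}, for any initial state,
\begin{equation}\label{eq:X}
\limsup_{T\to\infty}m(T)/T\le Cd.
\end{equation}

The process $(X,Z^1,Z^2,W)$ is Feller.
Indeed, fix an initial state and $t>0$.
Almost surely the rates are bounded on $[0,t]$ by some $B$, each $\cP_i$ has finitely many points in $[0,t]\times[0,B+1]$, and none of these lies on the graph of $s\mapsto\Lambda_i(s-)$.
The flow and the jump maps are continuous.
By induction on these points, all close enough initial states produce the same spikes on $[0,t]$.
The state at time $t$ is thus almost surely continuous at the given initial state.

We have $Z^1_{ij}\le1$ and $\cL Z^2_{ij}\le\Lambda_i-\gamma_2Z^2_{ij}$.
With part~(a) and~\eqref{eq:X}, this shows that the time averages of the laws of the process are tight.
By the Krylov--Bogoliubov theorem any limit point $\Pi$ is invariant, and it inherits the two bounds by lower semicontinuity.\qed

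\subsection{Ergodicity: proof of Theorem~\ref{th:stable}(c)}

Run two copies of the process with the same $(\cP_i)$, as in~\cite{BM}.
Let $\mathcal C$ be the event that they eventually have the same spikes, traces and weights.
We show that $\mathcal C$ is almost sure.

By part~(a), \eqref{eq:X} and Markov's inequality, there is an $R$, independent of the initial states, with the following property.
At some deterministic time, which may depend on these states, all potentials and weights of both copies are at most $R$ with probability at least $1/2$.

Start from two such states.
Choose $\eta>0$ with $be^{-2\gamma_2\eta}\ge a+\delta$, and an integer $q\ge1+(R+\eps a)/(\eps\delta)$.
Prescribe $q$ rounds of length $\eta$, in each of which all neurons fire once, in a fixed order.
The rates are bounded along this pattern.
The event used in Lemma~\ref{lem:force} forces it in both copies, with a probability bounded from below.

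Consider a synapse $j\to i$.
After the first spike of $j$ its weight is at most $R+\eps a$.
Between two successive spikes of $j$ there is exactly one spike of $i$, so that the weight goes from $W$ to at most $(W-\eps\delta)^+$.
After the last spike of $j$ we therefore have $(W_{ij},Z^1_{ij},Z^2_{ij})=(0,1,0)$ in both copies.
At the end of the pattern the copies have the same weights and traces, and their potentials $x$ and $x'$ are bounded by a constant $R'$.

From then on, and as long as the spikes agree, the weights and traces agree and the difference of potentials is $(x-x')e^{-t}$.
The probability that the spikes agree forever is thus $\exp(-\sum_i|x_i-x'_i|)\ge e^{-NR'}$.

Hence $\P(\mathcal C)$ is bounded from below, uniformly in the two initial states.
By the Markov property and L\'evy's zero-one law, $\P(\mathcal C)=1$.
On $\mathcal C$ the distance between the copies tends to $0$.
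Starting the second copy from an arbitrary invariant distribution gives both convergence and uniqueness.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Put $s=\nu_i+\nu_j$.
For PNR both traces are in $[0,1]$, so that
\[
\cL Z^1_{ij}\ge\nu_j-X_i-(\gamma_1+s)Z^1_{ij},\qquad\cL Z^2_{ij}\le\nu_i+X_i-(\gamma_2+s)Z^2_{ij},
\]
\[
\cL W_{ij}\ge\eps\left(a\nu_iZ^1_{ij}-b\nu_jZ^2_{ij}-bX_j\right).
\]
The three left-hand sides have mean $0$ under $\Pi$. Hence
\[
\frac{a\nu_i(\nu_j-\E_\Pi[X_i])}{\gamma_1+s}\le\frac{b\nu_j(\nu_i+\E_\Pi[X_i])}{\gamma_2+s}+b\,\E_\Pi[X_j].
\]
Since $a\nu_i/(\gamma_1+s)+b\nu_j/(\gamma_2+s)\le b$, this gives~\eqref{eq:lower}.\qed

\subsection{Fixed points: proof of Theorem~\ref{th:fixed}}\label{app:fixed}

Here $\cL$ and $\E_w$ refer to the stationary process with frozen weights, for which $Y$ and $\sigma$ are defined from the whole past.
We first show that a neuron with a large mean rate is seldom quiet.
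The proof uses the standard affine structure of Hawkes processes with exponential kernels, see~\cite{Errais}.

\begin{lemma}\label{lem:gamma}
If all entries of $w$ are at most $R_1$, and $\alpha=2\lnu/R_1$, then
\[
\E_w\left[e^{-\Lambda_i}\right]\le(1+r_i/\alpha)^{-\alpha}.
\]
\end{lemma}

\begin{proof}
For $v\in\R_+^N$ put $z=w^{\mathsf T}v$.
With functions applied coordinatewise,
\[
\cL e^{-\langle v,X\rangle}=e^{-\langle v,X\rangle}\left(\langle v,X\rangle-\langle1-e^{-z},\Lambda\rangle\right).
\]
Let $v(t)\in\R_+^N$ solve $v'=-v+1-e^{-z}$, with $v(0)$ the $i$th basis vector.
The expression above has mean $0$, which gives
\[
\frac{\diff}{\diff t}\log\E_w\left[e^{-\langle v(t),\Lambda\rangle}\right]=\langle\nu,v(t)\rangle.
\]
Set $\rho=\langle r,v\rangle$.
Since $wr=r-\nu$, we have $\langle r,z\rangle=\rho-\langle\nu,v\rangle$, and so
\[
-\rho'=\langle\nu,v\rangle+\langle r,z-1+e^{-z}\rangle.
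\]
In particular $-\rho'\ge\langle\nu,v\rangle$, so that $v(t)\to0$.
Moreover $z_k-1+e^{-z_k}\le z_k^2/2$ and $z_k\le R_1\langle\nu,v\rangle/\lnu$, whence $-\rho'\le\langle\nu,v\rangle(1+\rho/\alpha)$.
As $\rho(0)=r_i$,
\[
-\log\E_w\left[e^{-\Lambda_i}\right]=\int_0^\infty\langle\nu,v(t)\rangle\diff t\ge\alpha\log(1+r_i/\alpha).\qedhere
\]
\end{proof}

By~\eqref{eq:traces}, treating $\sigma_{ij}=0$ and $\sigma_{ij}=1$ separately as in Lemma~\ref{lem:u},
\[
a\Lambda_iZ^1_{ij}-b\Lambda_jZ^2_{ij}-\cL\big(\sigma_{ij}g(Y_i)\big)\le\kappa(1-Y_i)-\delta\lnu.
\]
Thus $f_{ij}(w)\le\kappa\E_w[1-Y_i]-\delta\lnu$.
At a fixed point, every neuron $i$ with a positive incoming weight therefore satisfies
\begin{equation}\label{eq:silence}
\kappa\,\E_w[1-Y_i]\ge\delta\lnu.
\end{equation}

Lemma~\ref{lem:F} also holds for frozen weights.
If $\sum_jw_{ij}\ge R_1$, it gives $\kappa\E_w[1-Y_i]\le\delta\lnu/4$, which contradicts~\eqref{eq:silence}.
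Hence all row sums of $w$ are less than $R_1$, and Lemma~\ref{lem:gamma} applies.
By~\eqref{eq:Y}, $\E_w[\Lambda_i(1-Y_i)]\le\gamma_2$, so that for any $x>0$,
\[
\E_w[1-Y_i]\le\frac{\gamma_2}x+\P_w(\Lambda_i<x)\le\frac{\gamma_2}x+e^x(1+r_i/\alpha)^{-\alpha}.
\]
With $x=2\kappa\gamma_2/(\delta\lnu)$, Relation~\eqref{eq:silence} yields $r_i\le C$.
The other neurons have $r_i=\nu_i\le\unu$.
Finally $wr=r-\nu\le(1-\lnu/C)r$ with $r$ positive, which bounds the spectral radius.\qed

\subsection{Bursts along a chain: proof of Theorem~\ref{th:unstable}(a)}

From now on, constants may depend on all parameters, including $\eps$, but not on $n$.
In this section $K_{11}=0$, and $W_k,Z^1_k,Z^2_k$ are the variables of the synapse $k-1\to k$.
Neuron $k\ge1$ is called \emph{blank} if $W_k=0$, $X_k\le1$ and $Z^2_k\le1$.
A blank neuron stays blank until it fires, whatever its input does, and meanwhile its potential decays deterministically.

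\begin{lemma}[Reset]\label{lem:reset}
For $R\ge2$ there is a time $T_R$ such that, from any state with all coordinates at most $R$, neurons $1,\dots,n$ are all blank at time $T_R$ with probability at least $\exp(-Cn^2R^4)$.
\end{lemma}

\begin{proof}
Choose $T_0=C\log R$ with $(R+1)e^{-\gamma_1T_0}\le\min(1,be^{-\gamma_2}/(2a))$.
A round consists of a silence of length $T_0$, followed by one spike of each of the neurons $n,n-1,\dots,0$, in successive intervals of length $1/(n+1)$.

By induction, $Z^1_k\le R+1$ at the start of each round.
In a round, $W_k$ is first increased by at most $\eps be^{-\gamma_2}/2$.
It is then decreased by at least $\eps be^{-\gamma_2}$, or set to $0$.
After $q=\lceil2e^{\gamma_2}R/(\eps b)\rceil$ rounds all weights are null.
Throughout, $W_k\le R+\eps b$, $X_k\le CR^2$ and $Z^2_k\le CR$.
A last silence of length $C\log R$ makes neurons $1,\dots,n$ blank.

The total duration is at most $CR^2$.
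By Lemma~\ref{lem:force}, the pattern has probability at least $e^{-CnR^4}(\nu/(n+1))^{(n+1)q}\ge\exp(-Cn^2R^4)$.
\end{proof}

\begin{lemma}[Amplification]\label{lem:amplify}
There is $L_0\ge e$ with the following property.
Suppose that neurons $k,\dots,n$ are blank at time $0$.
Suppose also that either $X_{k-1}(0)\ge L\ge L_0$, or $k=1$ and $L=L_0$.
Then, with probability at least $e^{-Cn}$, we have $X_k(3)\ge L^{6/5}$ and neurons $k+1,\dots,n$ are blank at time $3$.
The constant $C$ does not depend on $L$ or $k$.
\end{lemma}

\begin{proof}
Suppose first that $X_{k-1}(0)\ge L$.
On $[0,3]$, neuron $k-1$ fires at rate at least $\ell=e^{-3}L$.
The first spike time $s$ of neuron $k$ is a stopping time of $\cP_k$, and
\[
\P(1\le s\le2)\ge e^{-\nu-1}(1-e^{-\nu}).
\]
Let $I=(s,s+L^{-2/3}]$ and $p=\lfloor\ell L^{-2/3}/2\rfloor$, which is of order $L^{1/3}$.
Given $s\in[1,2]$, the probability of each of the following events tends to $1$ as $L\to\infty$.
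\begin{enumerate}
\item[(i)] $\cP_{k-1}$ has at least $\ell/2$ points in $[0,1]\times[0,\ell]$.
\item[(ii)] $\cP_{k-1}$ has at least $p$ points in $I\times[0,\ell]$.
\item[(iii)] $\cP_k$ has at most $L^{5/8}$ points in $I\times[0,\nu+L^{5/4}]$, a set of area $O(L^{7/12})$.
\end{enumerate}
Assume that they hold.
As $K_{11}=0$ and $k$ is silent before $s$, event~(i) gives $Z^1_k(s-)\ge e^{-2\gamma_1}\ell/2$.
Thus $W_k(s)\ge c_0L$ for a constant $c_0>0$.

We claim that $X_k$ reaches $L^{5/4}$ during $I$, if $L$ is large.
Suppose that it does not.
By~(iii), $Z^2_k\le2+L^{5/8}$ on $I$.
By~(ii), the first $p$ spikes of neuron $k-1$ after $s$ lie in $I$.
Together they decrease $W_k$ by at most $\eps bp(2+L^{5/8})=O(L^{23/24})$.
Each of them therefore adds at least $c_0L/2$ to $X_k$.
After the last one $X_k\ge pc_0L/(2e)$, which is of order $L^{4/3}$, a contradiction.
The claim gives $X_k(3)\ge e^{-2}L^{5/4}\ge L^{6/5}$ for large $L$.

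Fix $L_0$ so that, for $L\ge L_0$, all this holds and (i)--(iii) have joint conditional probability at least $1/2$.
When $k=1$ and $L=L_0$, replace the height $\ell$ of the rectangles in (i) and (ii) by $\nu$, and keep the numbers of points.
The conditional probability is then a positive constant, and the argument is unchanged.

Finally, with probability at least $e^{-3(\nu+1)n}$, and independently of the above, none of $\cP_{k+1},\dots,\cP_n$ has a point in $[0,3]\times[0,\nu+1]$.
These neurons then stay blank.
\end{proof}

Let $\Pi$ be invariant. We can assume that $m=\max_k\E_\Pi[X_k]$ is finite.
By Lemma~\ref{lem:moments} and Markov's inequality, all coordinates are at most $R=Cn(1+m)$ with $\Pi$-probability at least $1/2$.
Apply Lemma~\ref{lem:reset}, then Lemma~\ref{lem:amplify} for $k=1,\dots,n$, with $\log L=(6/5)^{k-1}\log L_0$.
By the Markov property and stationarity,
\[
m\ge\E_\Pi[X_n(T_R+3n)]\ge\frac12\exp\left((6/5)^n-Cn^2R^4\right).
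\]
Hence $(6/5)^n\le Cn^6(1+m)^4$.
Since $1.04^4<6/5$, we get $m\ge1.04^{\,n}$ for large $n$.\qed

\subsection{Repeated potentiation: proof of Theorem~\ref{th:unstable}(b)}

Let $U(t)=e^{-\gamma_1(t-s)}$ if $s$ is the last presynaptic spike in $(0,t]$, and $U(t)=0$ if there is none.
Since $K_{12}=0$, we have $Z^1\ge U$, and
\begin{align*}
\cL W&\ge\eps aXU-\eps b\lambda Z^2,&\cL(XU)&=\lambda(X+W)-(1+\gamma_1+\lambda)XU,\\
\cL X&=\lambda W-X,&\cL Z^2&\le\nu+X-\gamma_2Z^2.
\end{align*}
The function
\[
J=W+\frac{\eps a}{1+\gamma_1+\lambda}XU-\frac{\eps b\lambda}{\gamma_2}(X+Z^2)
\]
therefore satisfies
\[
\cL J\ge\eps\lambda\left(\frac a{1+\gamma_1+\lambda}-\frac{b\lambda}{\gamma_2}\right)(X+W)-\frac{\eps b\lambda\nu}{\gamma_2}.
\]
The coefficient of $X+W$ is positive by assumption, and $J\le C(X+W)$.
Hence $\cL J\ge c(J-J_0)$ for a constant $J_0$.

Suppose that $\Pi$ is invariant and $\E_\Pi[X]<\infty$.
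By Lemma~\ref{lem:moments}, $W$ and $Z^2$ are integrable too.
Let $\mathcal A$ be the set of states where $W-\eps b\lambda(X+Z^2)/\gamma_2>J_0$.
From any state, prescribe one presynaptic spike in $[0,1]$, then $q$ postsynaptic spikes in $[1,2]$, then a long silence.
This gives $W\ge\eps aqe^{-2\gamma_1}$ and $X+Z^2\le1$.
Taking $q$ large, we see that from any state the process is in $\mathcal A$ at some integer time with positive probability.
Thus $\Pi(\mathcal A)>0$.

Start from $\Pi(\cdot\mid\mathcal A)$.
The law at any time is at most $\Pi/\Pi(\mathcal A)$, so $\E[X+W+Z^2]$ is bounded in time, and so is $\varphi(t)=\E[J(t)]-J_0$.
The compensators in the four relations above are then integrable, where for $W$ we use the pathwise bound $\diff W\ge\eps aU\cN_1(\diff t)-\eps bZ^2\cN_0(\diff t)$.
We obtain
\[
\varphi(t)\ge\varphi(0)+c\int_0^t\varphi(s)\diff s,\qquad\text{with }\varphi(0)>0.
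\]
By Gronwall's inequality $\varphi(t)\ge\varphi(0)e^{ct}$, a contradiction.\qed

\subsection{Weak depression: proof of Theorem~\ref{th:unstable}(c)}

Let $w_n$ and $x_n$ be the weight and the potential just after the $n$th presynaptic spike.
We have $w_n\le x_n$ and $x_{n+1}\le x_n+w_n+\eps a$.

Condition on the past at this spike, and write $x=x_n$ and $\Delta=w_{n+1}-w_n\ge-\eps b$.
The next presynaptic spike comes after an exponential time $\xi$ with parameter $\lambda$.
Until then, the postsynaptic spikes are the points of an independent Poisson process with intensity $\nu+xe^{-t}$.
Let $\theta$ be its first point.

\emph{Losses.}
If $\theta<\xi$ then $\Delta\ge-\eps b(1-e^{-\gamma_1\theta})$, because $a\ge b$ and $Z^2\le1$.
For $t\le1$ we have $\P(\theta>t)\le e^{-xt/e}$, so that $\E[\min(\theta,1)]\le e/x$.
Consequently,
\[
\E[\Delta^-]\le\eps b\,\E\left[(1-e^{-\lambda\theta})+(1-e^{-\gamma_1\theta})\right]\le C/x.
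\]

\emph{Gains.}
Define $\eta$ and $h$ by $e^{-\gamma_1\eta}=3/4$ and $e^{-\gamma_2h}=1/4$, and let $s=\eta+\log(1+x)$.
Consider the event that $\theta\le\eta$, that the Poisson process has no point in $(s,s+h+1]$, and that $\xi\in[s+h,s+h+1]$.
The intensity is at most $\nu+1$ after $s$, so this event has probability at least $c(1+x)^{-\lambda}$.
Since $K_{22}=1$, it implies $\Delta\ge\eps(3a-b)/4\ge\eps a/2$.

As $\lambda<1$, these two estimates give an $x^*$ such that
\[
\E\left[e^{-\Delta}\right]\le1-c(1+x)^{-\lambda}\qquad\text{for }x\ge x^*.
\]
By repeated gains, $w_n$ exceeds $x^*+1$ at some step with positive probability.
Restart from that step, and let $\tau$ be the first $n$ with $w_n<x^*$.
Since $x_n\ge w_n$, the sequence $(e^{-w_n})$ stopped at $\tau$ is a supermartingale.
Thus $\P(\tau<\infty)\le1/e$ and, almost surely,
\[
\sum_{n<\tau}e^{-w_n}(1+x_n)^{-\lambda}<\infty.
\]
On $\{\tau=\infty\}$, the sequence $(w_n)$ converges almost surely in $[x^*,\infty]$.
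A finite limit would give $x_n=O(n)$, and the series would diverge.
Hence $w_n\to\infty$ on this event.
The weight does not decrease between presynaptic spikes, so $W(t)\to\infty$ as well.

If $\Pi$ were invariant, Fatou's lemma would give $\Pi(W>M)\ge\P_\Pi(W(t)\to\infty)>0$ for every $M$, with a lower bound independent of $M$. This is impossible.\qed

\end{document}
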